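# A Short Proof of the Sequential Decoding Bound for Time-Invariant Tree Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khina, Halbawi and Hassibi showed that random linear time-invariant tree codes attain Jelinek's error exponent over memoryless binary-input output-symmetric channels, under stack or Fano decoding with a bias below the cutoff rate. Their argument passes to an affine ensemble and then appeals to Jelinek's analysis of general tree codes. We give a short, self-contained proof. The code enters through one first-moment estimate. Given the channel reliabilities, the true path and its competitors are governed by the same random product, and Hölder's inequality completes the proof. The exponent holds for every fixed full-rank leading generator block. We recover the explicit constant of the earlier work when this block is random, as it is in their proof, and show that this constant can fail when the block is fixed.

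## I. Introduction

A controller that observes an unstable plant through a noisy link must act on provisional estimates of the data sent to it. The plant amplifies each decoding mistake exponentially for as long as it stays uncorrected. The probability that a mistake survives must therefore fall exponentially with its age.

Sahai and Mitter [1] formalized this requirement as *anytime reliability*. The codes that meet it are close relatives of Schulman's tree codes [2]. Sukhavasi and Hassibi [3] proved that a random linear time-invariant (LTI) code meets it with high probability under maximum-likelihood decoding. Explicit tree codes of constant rate and distance have recently been found [4], [5]; their guarantees concern distance and adversarial errors rather than the exponent studied here.

Sequential decoding avoids an exhaustive search of the tree. Jelinek bounded its error probability for general random tree codes [6, Th. 10.2], [7], and Sahai and Palaiyanur brought his method to control and to streaming [8], [9]. Khina, Halbawi and Hassibi [10, Th. 6] extended the bound of [6] to LTI codes over symmetric channels.

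The proof in [10] has two layers. The outer layer adds a random translation to the code, checks that the codewords become uniform and pairwise independent, and removes the translation again. The inner layer is Jelinek's analysis, which is cited rather than reproduced. We take the statement of [6] from [10], and use as our point of comparison the account of Jelinek's method in [9], which follows [7]. There the error event is split according to the depth at which the true path is overtaken. Each term is factored into the stretches before and after that depth, and the second stretch needs an exponent function of its own.

Here we prove the theorem directly, for memoryless binary-input output-symmetric channels. We use no translation, no pairwise independence, no factorization into stretches and no second exponent function. The key is identity (8) below: given the channel reliabilities, a negative moment of the likelihood of the true path *equals* a positive moment of the likelihood of a uniformly random word. One random product therefore describes both, and Hölder's inequality gives the exponent. The Fano algorithm is handled by a single invariant of its recursive form.

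Several ingredients are borrowed. The Chernoff bound with parameter $\rho$ is Gallager's [11]. The failure event and the sum over the depth of the true path's minimum are as in Jelinek's method [7], [9]. Lemma 1 is a form of the classical path-selection property; see [11, Sec. 6.9] and Geist [12]. Lemma 3 is the generator-matrix counterpart of [3, Eq. (18)], and its factor $\kappa$ is in the spirit of Shulman and Feder [13]. Counting all words that outrank the true one is the viewpoint of guessing [14], [15].

## II. Problem Setup

Logarithms are binary. At time $t$ the encoder receives $\mathbf b_t\in\mathbb Z_2^k$ and sends $\mathbf c_t\in\mathbb Z_2^n$, a function of $\mathbf b_1,\dots,\mathbf b_t$. The rate is $R=k/n$, with $1\le k<n$. (For $k=n$ the exponent below is zero at every bias under the cutoff rate.) The source may depend on the code and on past channel outputs, as it does in a closed loop.

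The channel is memoryless, binary-input and output-symmetric (MBIOS): its outputs are real and $w(z|1)=w(-z|0)$. Put $p(z)=\frac12[w(z|0)+w(z|1)]$ and discard the outputs with $p(z)=0$. When $w$ is a density, sums over $z$ are integrals.

At time $t$ the decoder produces estimates $\hat{\mathbf b}_{1|t},\dots,\hat{\mathbf b}_{t|t}$.

**Definition 1.** For $0\le d<t$, let $P_e(t,d)$ be the probability, for a given code, that the smallest $i$ with $\hat{\mathbf b}_{i|t}\ne\mathbf b_i$ is $t-d$. Its average over a code ensemble is $\bar P_e(t,d)$. The code and decoder are *$(R,\beta)$ anytime reliable* if, for some $d_0$, we have $P_e(t,d)\le2^{-\beta nd}$ whenever $t>d\ge d_0$.

## III. Preliminaries: Sequential Decoding

### A. The Metric and the Error Exponent

A node $v$ at depth $j$ of the code tree is a sequence of $j$ source blocks. If its code bits are $c_1,\dots,c_{nj}$, its Fano metric with bias $B$ is

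$$M(v)=\sum_{i=1}^{nj}\left[\log\frac{w(z_i|c_i)}{p(z_i)}-B\right].$$

For $\rho\in[0,1]$ put $\sigma=\frac1{1+\rho}$ and $s=\frac{\rho}{1+\rho}$, so that $s=\rho\sigma=1-\sigma$. Gallager's function and the cutoff rate are

$$E_0(\rho)=1+\rho-\log\sum_z\big[w^\sigma(z|0)+w^\sigma(z|1)\big]^{1+\rho},\qquad R_0=E_0(1).\tag{1}$$

Jelinek's exponent is

$$E_J(B,R)=\max_{0\le\rho\le1}E(\rho),\qquad E(\rho)=s\,[E_0(\rho)+B]-\rho R.\tag{2}$$

We also write $\gamma=E_0(\rho)-\rho B$. The function $E_0$ is concave and vanishes at $0$ [11, Sec. 5.6], so $E_0(\rho)\ge\rho R_0$. Hence $\gamma>0$ when $B<R_0$ and $\rho>0$.

### B. The Stack and Fano Algorithms

The *stack algorithm* keeps a list of nodes, initially just the root. It repeatedly takes a listed node of largest metric. It outputs this node if its depth is $t$, and otherwise replaces it by its children. For this algorithm we set $\Delta=0$.

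The *Fano algorithm* [11, Sec. 6.9] uses thresholds that are multiples of a step $\Delta>0$. We write it recursively. A *pass* $(v,T)$ goes through the children of $v$ that have metric at least $T$, best first. It treats each such child $u$ as follows.

- If $u$ has depth $t$, halt and output $u$.
- Otherwise, if $M(v)\ge T+\Delta$, run the pass $(u,T)$.
- Otherwise, *tighten*: let $T'$ be the largest multiple of $\Delta$ not exceeding $M(u)$, and run the passes $(u,T'),(u,T'-\Delta),\dots,(u,T)$.

The decoder runs the passes $(\text{root},0),(\text{root},-\Delta),\dots$ until it halts.

This is the usual flowchart. The condition $M(v)<T+\Delta$ is its first-visit test. After an unsuccessful pass at $u$, the decoder moves back if the parent meets the current threshold, and lowers the threshold otherwise.

For a node $v$, let $V(v)$ be the maximum, over all paths from $v$ to depth $t$, of the smallest metric on the path, $v$ included. The metrics on the true path are almost surely finite, so $V(\text{root})>-\infty$.

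**Lemma 1.** *Both algorithms halt, however ties are broken. Their output $\hat v$ satisfies $M(\hat v)\ge V(v)-\Delta$ for every ancestor $v$ of $\hat v$.*

*Proof.* The stack algorithm halts because the tree is finite. Once $v$ has been listed, the list always contains a node of every path from $v$ to depth $t$. Since $\hat v$ has the largest metric in the final list, $M(\hat v)\ge V(v)$.

For the Fano algorithm, a pass $(v,T)$ that ends without halting has $V(v)<T$. This follows by induction from the leaves, since each child $u$ either has $M(u)<T$ or completes the pass $(u,T)$. In particular, the algorithm halts.

We claim that *every pass $(u,T)$ that is started has $V(u)<T+\Delta$*. We use induction on the depth of $u$.

- If the pass follows the pass $(u,T+\Delta)$, the claim was just shown.
- If it is the first pass at the root or the first after tightening, then $V(u)\le M(u)<T+\Delta$.
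- Otherwise, it was called by a pass $(v,T)$ with $M(v)\ge T+\Delta$. Then $\min\{M(v),V(u)\}\le V(v)<T+\Delta$ gives the claim.

For any ancestor $v$ of $\hat v$, the output is found during some pass $(v,T)$. All passes nested in it have thresholds at least $T$. Thus $M(\hat v)\ge T>V(v)-\Delta$. ∎

## IV. Linear Time-Invariant Tree Codes

An LTI code is given by matrices $\mathbf G_i\in\mathbb Z_2^{n\times k}$ through $\mathbf c_t=\sum_{i=1}^t\mathbf G_{t-i+1}\mathbf b_i$.

**Definition 2** (LTI ensemble). The blocks $\mathbf G_1,\mathbf G_2,\dots$ are independent, and $\mathbf G_i$ is uniform for $i\ge2$. The leading block $\mathbf G_1$ is either a *fixed* matrix of full rank or is *random*, meaning uniform over all matrices or over those of full rank.

The leading block is fixed in [10, Def. 3] and uniform in the proof of [10, Th. 6]. We cover all cases together through

$$\kappa=2^{n-k}\max_{\mathbf x\in\mathbb Z_2^n}\sum_{\mathbf u\ne\mathbf 0}P(\mathbf G_1\mathbf u=\mathbf x).$$

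A fixed block has $\kappa=2^{n-k}$. A uniform block has $\kappa=1-2^{-k}$, and a uniform full-rank block has $\kappa=(1-2^{-k})/(1-2^{-n})$. Thus $\kappa<1$ in both random cases.

Fix $t$ and $d$, and let $\ell=d+1$ and $N=n\ell$. Number the last $N$ channel uses $1,\dots,N$, and put $y_i=(-1)^{c_i}z_i$, where $c_i$ is the transmitted bit. Given the code and the past, $y_i$ has law $w(\cdot|0)$. Hence $\mathbf y=(y_1,\dots,y_N)$ is i.i.d. and independent of the code. For a binary word $\mathbf x$ of length $m\le N$, define

$$L(\mathbf x)=\prod_{i=1}^m\frac{w(y_i|x_i)}{p(y_i)},\qquad M_{\mathbf y}(\mathbf x)=\log L(\mathbf x)-mB.$$

Let $\mu=\min_{0\le j\le\ell}M_{\mathbf y}(0^{nj})$, where $0^{m}$ is the zero word of length $m$. Let $\mathcal C_\ell\subseteq\mathbb Z_2^N$ be the set of encodings of the sequences $(\mathbf u_1,\dots,\mathbf u_\ell)$ with $\mathbf u_1\neq\mathbf 0$.

**Lemma 2.** *Under either algorithm, a first error at position $t-d$ implies the event*

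$$F_\ell=\{M_{\mathbf y}(\mathbf x)\ge\mu-\Delta\ \text{ for some }\mathbf x\in\mathcal C_\ell\}.$$

*For a given code, the probability of $F_\ell$ depends neither on $t$ nor on the source.*

*Proof.* Let $v$ be the true node at depth $t-\ell$, where the output $\hat v$ leaves the true path. By linearity and time invariance, the last $N$ bits of the two codewords differ by some $\mathbf x\in\mathcal C_\ell$. Symmetry gives $w(z_i|c_i+x_i)=w(y_i|x_i)$ and $p(z_i)=p(y_i)$. Hence $M(\hat v)=M(v)+M_{\mathbf y}(\mathbf x)$, while the true path shows that $V(v)\ge M(v)+\mu$. Now apply Lemma 1. The last assertion holds because $F_\ell$ involves only $\mathbf G_1,\dots,\mathbf G_\ell$ and $\mathbf y$. ∎

The next estimate is all that we need from the randomness of the code.

**Lemma 3.** *Every $\mathbf x\in\mathbb Z_2^N$ satisfies*

$$P(\mathbf x\in\mathcal C_\ell)\le\kappa\,2^{-N(1-R)}.\tag{3}$$

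*Proof.* Fix $(\mathbf u_1,\dots,\mathbf u_\ell)$ with $\mathbf u_1\ne\mathbf 0$. For $i\ge2$, its $i$th code block is $\mathbf G_i\mathbf u_1$ plus a function of $\mathbf G_1,\dots,\mathbf G_{i-1}$, so it is uniform given those matrices. The encoding therefore equals $\mathbf x$ with probability $P(\mathbf G_1\mathbf u_1=\mathbf x_1)\,2^{-n(\ell-1)}$, where $\mathbf x_1$ is the first block of $\mathbf x$. Sum over $\mathbf u_1$ and over the $2^{k(\ell-1)}$ choices of the remaining blocks. ∎

## V. Sequential Decoding of LTI Tree Codes

**Theorem 1.** *Let an ensemble of Definition 2 be used over an MBIOS channel, with stack or Fano decoding and bias $B$. For all $\rho\in[0,1]$ and $0\le d<t$,*

$$\bar P_e(t,d)\le P(F_{d+1})\le\kappa^\rho\,2^{s\Delta}\,2^{-E(\rho)n(d+1)}\sum_{j=0}^{d+1}2^{-nj\sigma\gamma}.\tag{4}$$

*In particular, if $B<R_0$, there is a finite $A$, independent of $t$ and $d$, such that*

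$$\bar P_e(t,d)\le P(F_{d+1})\le A\,2^{-E_J(B,R)\,nd}.\tag{5}$$

*Proof.* The first inequality is Lemma 2. The second inequality in (4) is trivial for $\rho=0$, so let $\rho>0$. For $0\le j\le\ell$ define

$$Z_j=2^{-nj}\sum_{\mathbf x\in\mathbb Z_2^{nj}}L(\mathbf x)^\sigma=\prod_{i=1}^{nj}\frac{w^\sigma(y_i|0)+w^\sigma(y_i|1)}{2\,p^\sigma(y_i)}.\tag{6}$$

This depends only on the *reliabilities* $|\mathbf y|=(|y_1|,\dots,|y_N|)$. We may therefore average it under $p$ in place of $w(\cdot|0)$, and (1) becomes

$$\mathbb E\big[Z_j^{1+\rho}\big]=2^{-njE_0(\rho)}.\tag{7}$$

Given $|y_i|=a$, the ratio $w(y_i|0)/p(y_i)$ equals $r_c=w(a|c)/p(a)$ with probability $r_c/2$, for $c=0,1$. Its moment of order $-s$ is thus $\frac12(r_0^\sigma+r_1^\sigma)$, the $i$th factor in (6). So the same product also describes the true path:

$$\mathbb E\big[L(0^{nj})^{-s}\;\big|\;|\mathbf y|\big]=Z_j.\tag{8}$$

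The union bound, (3), and the inequality $\mathbf 1\{a\ge0\}\le2^{\sigma a}$ give

$$P(F_\ell\mid\mathbf y)\le\kappa\,2^{-N(1-R)}\sum_{\mathbf x\in\mathbb Z_2^N}2^{\sigma[M_{\mathbf y}(\mathbf x)-\mu+\Delta]}=\kappa\,2^{\sigma\Delta+N(R-\sigma B)}\,Z_\ell\,2^{-\sigma\mu}.$$

A probability is at most its $\rho$th power, and $2^{-s\mu}\le\sum_{j=0}^\ell 2^{njsB}L(0^{nj})^{-s}$. Taking expectations and using (8),

$$P(F_\ell)\le\kappa^\rho\,2^{s\Delta+N(\rho R-sB)}\sum_{j=0}^{\ell}2^{njsB}\,\mathbb E\big[Z_\ell^\rho Z_j\big].$$

By Hölder's inequality and (7),

$$\mathbb E\big[Z_\ell^\rho Z_j\big]\le\mathbb E\big[Z_\ell^{1+\rho}\big]^{s}\;\mathbb E\big[Z_j^{1+\rho}\big]^{\sigma}=2^{-(sN+\sigma nj)E_0(\rho)}.$$

This proves (4).

For (5), take $A=1$ if $E_J(B,R)=0$. Otherwise a maximizer $\rho$ in (2) is positive, so $\gamma>0$, and we may take $A=\kappa^\rho2^{s\Delta}/(1-2^{-n\sigma\gamma})$. ∎

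Inequality (5) is [10, Th. 6]. As in [3] and [10], it passes from the ensemble to individual codes.

**Corollary 1.** *In the setting of Theorem 1, let $B<R_0$, $\epsilon>0$ and $d_0\ge1$. With probability at least $1-A2^{-\epsilon nd_0}/(1-2^{-\epsilon n})$, the code drawn is $(R,E_J(B,R)-\epsilon)$ anytime reliable with this $d_0$.*

*Proof.* By Lemma 2, the conditional probability of $F_{d+1}$ given the code bounds $P_e(t,d)$ for all $t$ at once. By (5) and Markov's inequality, it exceeds $2^{-(E_J(B,R)-\epsilon)nd}$ with probability at most $A2^{-\epsilon nd}$. Sum over $d\ge d_0$. ∎

An explicit value of $A$ is quoted in [10, Eq. (6)]. For a random leading block, it follows from (4) by elementary estimates, exactly as printed there.

**Corollary 2.** *In the setting of Theorem 1, let $\mathbf G_1$ be random, let $B<R_0$, and let $\rho$ attain the maximum in (2). With $S_m=\sum_{j=0}^{m-1}e^{-j\gamma}$,*

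$$\bar P_e(t,d)\le e^{s\Delta}\,S_t\;2^{-E_J(B,R)\,nd}.\tag{9}$$

*Proof.* We may assume $d\ge1$ and $E_J(B,R)>0$, since otherwise the right side is at least $1$. Put $\lambda=n\sigma\ln2$. We first check that

$$\kappa^\rho\sum_{j=0}^{m-1}e^{-j\lambda\gamma}\le S_m.$$

This is clear when $\lambda\ge1$, which covers all $n\ge3$. If $\lambda<1$, then $(n,k)=(2,1)$ and $\kappa^\rho\le(2/3)^\rho\le\frac43\sigma\le\lambda$. The sum is then at most $S_m/\lambda$, because $1-e^{-\lambda\gamma}\ge\lambda(1-e^{-\gamma})$.

Next, $\log S_m$ is concave in $m$ and vanishes at $m=1$, so $S_{d+2}\le S_{d+1}^{1+1/d}$. Therefore (4) gives

$$\bar P_e(t,d)\le\Big(e^{s\Delta}\,S_{d+1}\,2^{-E_J(B,R)nd}\Big)^{1+1/d}.$$

Since $\bar P_e(t,d)\le1$ and $d+1\le t$, this implies (9). ∎

## VI. The Binary Symmetric Channel

We examine the constant more closely on the binary symmetric channel (BSC). Nothing in this section is needed for the proof above.

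### A. A Fixed Leading Block

For a fixed $\mathbf G_1$, our constant contains the factor $2^{\rho(n-k)}$. Some factor exponential in $n$ is unavoidable, so (9) does not hold for every fixed full-rank block.

**Proposition 1.** *Consider stack decoding over the BSC with crossover probability $0.1$. Let $n=6k$ and $B=R=1/6$, and let $\mathbf G_1$ be the $k\times k$ identity followed by $5k$ zero rows. Then $B<R_0$ and $E_J(B,R)>0.077$, but $\bar P_e(2,1)\ge2^{-0.045n}$ for all sufficiently large $k$ divisible by $4$.*

*Proof.* Here $R_0=\log\frac54$, and $E_J(B,R)\ge E(1)=\frac12(R_0-\frac16)>0.077$. By the change of variables of Section IV, we may take the source word to be zero.

Condition on a noise pattern with exactly $k/4+1$ flips among the first $k$ bits. Such patterns have total probability $2^{-kD+o(k)}$, where $D=\frac14\log\frac52+\frac34\log\frac56<0.1333$. The $\binom{k}{k/4}$ blocks $\mathbf u_1$ at distance $k/4$ from the first $k$ received bits are nonzero, and each has a larger metric than the true node of depth $1$.

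For each such $\mathbf u_1$, choose $\mathbf u_2$ so that the first $k$ bits of $\mathbf G_2\mathbf u_1+\mathbf G_1\mathbf u_2$ agree with the received ones. The other $5k$ bits are uniform. They are pairwise independent as $\mathbf u_1$ varies, since distinct nonzero binary vectors are linearly independent. Call $\mathbf u_1$ *good* if these bits differ from the received ones in exactly $5k/4$ places. The second branch then adds $k(6\log1.8-1-\frac54\log9)>0$ to the metric.

If a good block exists, then after the root is extended the list always holds a node that outranks the true node of depth $1$. That true node is never extended, so the first block is decoded wrongly.

With $h$ the binary entropy, the number of good blocks has mean

$$\nu=\binom{k}{k/4}\binom{5k}{5k/4}2^{-5k}=2^{-k[5-6h(1/4)]+o(k)},\qquad 0<5-6h(1/4)<0.1324.$$

Its variance is at most $\nu$, so by the Cauchy–Schwarz inequality it is positive with probability at least $\nu/(1+\nu)$. Finally, $(0.1333+0.1324)/6<0.045$. ∎

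### B. Bias up to the Cutoff Rate

At $B=R_0$ and $\rho=1$, the sum in (4) equals $d+2$. On the BSC the reliabilities are constant, and the sum can be dropped. We use the classical gambler's-ruin estimate for the true path (compare [11, Sec. 6.9]) in the form of Ville's inequality [16]: a nonnegative supermartingale that starts at $1$ reaches a level $\theta>0$ with probability at most $1/\theta$.

**Proposition 2.** *In the setting of Theorem 1, let the channel be a BSC and let $B\le R_0$. Then (5) holds with $A=\max\{1,\kappa\}^\rho\,2^{s\Delta}$, where $\rho$ attains the maximum in (2).*

*Proof.* Assume $\rho>0$. List the values of $M_{\mathbf y}$ on $\mathbb Z_2^N$, with multiplicity, as $a_1\ge a_2\ge\cdots$. On the BSC this list does not depend on $\mathbf y$. The number $K=2^{N(1-R)}/\max\{1,\kappa\}$ is an integer not exceeding $2^N$, and (3) gives

$$P(F_\ell\mid\mathbf y)\le\min\Big\{1,\frac{\#\{r:a_r\ge\mu-\Delta\}}{K}\Big\}=\frac1K\sum_{r=1}^K\mathbf 1\{\mu\le a_r+\Delta\}.$$

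Here $Z_j$ is constant, so $Z_j=2^{-nj\sigma E_0(\rho)}$ by (7). By (8), $2^{-sM_{\mathbf y}(0^{nj})}$ is a product of $j$ independent factors of mean $2^{-n\sigma\gamma}\le1$. Ville's inequality gives $P(\mu\le a)\le2^{sa}$. By the concavity of the $\rho$th power,

$$P(F_\ell)\le\frac{2^{s\Delta}}K\sum_{r=1}^K2^{sa_r}\le2^{s\Delta}\Big(\frac1K\sum_{r=1}^{2^N}2^{\sigma a_r}\Big)^{\rho}=2^{s\Delta}\Big(\frac{2^{N(1-\sigma B)}Z_\ell}{K}\Big)^{\rho}=A\,2^{-NE_J(B,R)}.$$

Since $N\ge nd$, this proves (5). ∎

## VII. Discussion

The proof uses one fact about the decoder (Lemma 1), one about the ensemble (Lemma 3) and one about the channel (identity (8)). The failure event involves only the code and the normalized channel outputs. The bounds therefore apply in closed loop, where the source depends on earlier noise. Proposition 2 also supplies a constant independent of the delay for the BSC at $B=R_0$, the setting of the simulations in [10].

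Our results concern the error probability alone. The heavy-tailed decoding effort discussed in [10] remains an obstacle to real-time use.

## References

[1] A. Sahai and S. K. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, pp. 3369–3395, 2006.

[2] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, pp. 1745–1756, 1996.

[3] R. T. Sukhavasi and B. Hassibi, "Linear error correcting codes with anytime reliability," arXiv:1102.3526, 2011.

[4] S. Dittmer and R. Ostrovsky, "Explicit O(1) tree code," arXiv:2611.35200, 2026.

[5] H. Wang, "Explicit asymptotically good linear tree codes with efficient decoding," arXiv:2612.00857, 2026.

[6] F. Jelinek, *Probabilistic Information Theory: Discrete and Memoryless Models*. New York: McGraw-Hill, 1968.

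[7] F. Jelinek, "Upper bounds on sequential decoding performance parameters," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, pp. 227–239, 1974.

[8] A. Sahai and H. Palaiyanur, "A simple encoding and decoding strategy for stabilization over discrete memoryless channels," in *Proc. Allerton Conf. on Communication, Control, and Computing*, 2005.

[9] H. Palaiyanur and A. Sahai, "Sequential decoding for lossless streaming source coding with side information," arXiv:cs/0703120, 2007.

[10] A. Khina, W. Halbawi and B. Hassibi, "(Almost) practical tree codes," arXiv:1606.02463, 2016.

[11] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.

[12] J. M. Geist, "Search properties of some sequential decoding algorithms," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[13] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. Inf. Theory*, vol. 45, no. 6, 1999.

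[14] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, pp. 99–105, 1996.

[15] K. R. Duffy, M. Médard and W. An, "Guessing random additive noise decoding with symbol reliability information (SRGRAND)," arXiv:1902.03796, 2019.

[16] J. Ville, *Étude critique de la notion de collectif*. Paris: Gauthier-Villars, 1939.
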